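\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Proj}{\operatorname{Proj}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A Short Convergence Analysis of Iterated Best Response\\ for a Trusted Computation Game, with Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the trusted computation game of Bopardikar, Speranzon and Langbort, a sensor fuses a private estimate with the output of a compromised computer, and the sensor and the attacker alternate best responses. We give a short analysis of this iteration, based on factoring one quadratic polynomial. Convergence means here that the sensor's weight on its own estimate tends to a limit below one, and we exclude the degenerate case in which that estimate equals the sensor's mean. We first determine every limit that can be reached. Next, under the original bound on the mismatch between the players' means, we prove that the iteration converges from every non-trivial initial condition exactly when the attacker's target lies in an explicit open ball or on an explicit open half of its boundary. A separate argument gives the exact criterion for arbitrary mismatch. Three of the five assertions in the original convergence theorems follow as stated. The other two are false as printed; for these we give counterexamples and prove corrected versions.
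\end{abstract}

\section{Introduction}

A device that collects more data than it can process must delegate its computation, possibly to a machine that has been tampered with. Bopardikar, Speranzon and Langbort~\cite{BSL}, extending their conference paper~\cite{ACC}, modeled this situation as a game. A sensor forms a convex combination of a trusted local estimate and the untrusted result, while an attacker tries to steer that combination to a target. The main question is whether Iterated Best Response (IBR) settles at a combination that makes some use of the delegated result. This may happen from some initial condition (\emph{weak convergence}) or from every non-trivial one (\emph{strong convergence}).

The main results of~\cite{BSL} are Theorem~4.4, with necessary conditions for weak convergence, and Theorem~4.6, with a sufficient and a necessary condition for strong convergence.\footnote{All statement numbers and comments refer to the arXiv version of~\cite{BSL}.} The proofs use two lemmas of plane geometry, case distinctions on the position of the means relative to a line, and comparisons with linear recursions. We know of no later proof or correction. We take two ideas from~\cite{BSL}: the attacker's replies lie on a ray, and the fixed points on that ray solve a quadratic equation. The ball that we use is also implicit in the right angles of \cite[Figure~2]{BSL}.

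Our approach is related to the theory of iterated interval maps. Coppel~\cite{Coppel} showed that all orbits of a continuous self-map of a compact interval converge if there is no orbit of period two. Cull~\cite{Cull} derived global from local stability for many scalar models by comparison with linear fractional maps. Our result for arbitrary mismatch is of this local-to-global type, but no proof below relies on a cited result.

\subsection{Main Contributions}

First, we show that the sign of one quadratic polynomial determines the direction of each IBR step. This identifies all possible limits, and so gives an exact test for weak convergence (Theorem~\ref{thm:limit}).

Second, we factor the same polynomial to show that each step multiplies a suitable error by a number in $(-1,1)$. Under the mismatch assumption of~\cite{BSL}, this gives an exact condition for strong convergence in a few lines (Theorem~\ref{thm:strong}). The argument is the same in every dimension and needs neither the geometric lemmas nor the geometric case distinctions. It also proves that the iterates converge, whereas the linear comparison in~\cite{BSL} can only bound them.

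Third, we settle each assertion of the two theorems. They cannot be proved in full as printed, because two assertions are false.
\begin{itemize}
\item Parts (i) and (ii) of \cite[Theorem~4.4]{BSL} and the necessity part of \cite[Theorem~4.6]{BSL} are true, and we prove them as stated.
\item Part (iii) of \cite[Theorem~4.4]{BSL} is false (Example~\ref{ex:weak}). Theorem~\ref{thm:limit} is its exact replacement. Theorem~\ref{thm:weak} recovers the printed bounds under two extra hypotheses, neither of which can be dropped.
\item The sufficiency part of \cite[Theorem~4.6]{BSL} is false (Example~\ref{ex:strong}). Under the mismatch assumption it holds except in a boundary case, where no run converges (Corollary~\ref{cor:suff}).
\end{itemize}

Fourth, we characterize strong convergence with no bound on the mismatch (Theorem~\ref{thm:general}). Every instance in which the printed sufficiency claim is true is therefore covered.

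\subsection{Paper Organization}

Section~\ref{sec:problem} recalls the game. Section~\ref{sec:eq} derives the scalar recursion and its limits, and Section~\ref{sec:conv} treats weak and strong convergence. Section~\ref{sec:general}, on which the earlier proofs do not depend, treats arbitrary mismatch. Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

Fix four points of $\real^k$: the sensor's estimate $\hat y$, the sensor's mean $\mu$ for the true value, the attacker's mean $\zeta$ for the estimate, and the attacker's target $y_A$. The sensor chooses $\alpha\in[0,1]$ and the attacker chooses $\bar y\in\real^k$. Up to variance terms that a player's own action does not affect, their expected squared errors are
\[
J_D=\norm{\alpha\hat y+(1-\alpha)\bar y-\mu}^2,\qquad
J_A=\norm{\alpha\zeta+(1-\alpha)\bar y-y_A}^2 .
\]
Throughout, we write
\[
\beta:=1-\alpha,\qquad m:=\hat y-\mu,\qquad b:=\hat y-\zeta,\qquad u:=\zeta-y_A .
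\]
With $p=\hat y-\bar y$, we have $J_D=\norm{m-\beta p}^2$ and $J_A=\norm{u+\beta(\bar y-\zeta)}^2$. The best responses are therefore
\begin{equation}\label{eq:br}
\beta=\begin{cases}\min\{1,\ m^Tp/\norm{p}^2\},& m^Tp>0,\\ 0,& m^Tp\le 0,\end{cases}
\qquad\qquad \bar y=\zeta-u/\beta\quad(\beta>0).
\end{equation}
At $p=0$ the sensor is indifferent, and the rule in~\cite{BSL} lists both $\alpha=0$ and $\alpha=1$. We take $\alpha=1$, as the strict inequality in \cite[Theorem~4.4(ii)]{BSL} requires.

A \emph{run} of IBR starts from a point $\bar y_0$. At step $i\ge1$, the sensor replies to $\bar y_{i-1}$ with $\alpha_i=1-\beta_i$. If $\beta_i=0$, the run \emph{exits}; otherwise the attacker replies with $\bar y_i$. The initial condition is \emph{non-trivial} if $\beta_1>0$. We assume that $m\ne0$, since otherwise no initial condition is non-trivial.

\begin{definition}[Convergence]
A run \emph{converges} if it never exits and $\alpha_i\to\alpha^*\in[0,1)$, that is, $\beta_i\to\beta^*\in(0,1]$. IBR converges \emph{weakly} if some run converges, and \emph{strongly} if every run with a non-trivial initial condition converges.
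\end{definition}

The algorithm in~\cite{BSL} loops until the weights have converged, so this definition spells out what it means for that algorithm to output $\alpha^*\in[0,1)$. As in the two theorems under discussion, the means are held fixed.

\section{Equilibrium Strategies}\label{sec:eq}

The analysis rests on the line $v(\beta):=u+\beta b$ and the concave polynomial
\[
Q(\beta):=m^Tv(\beta)-\norm{v(\beta)}^2=q_0+q_1\beta-\norm{b}^2\beta^2,
\]
where $q_0=m^Tu-\norm{u}^2$ and $q_1=(m-2u)^Tb$. Completing the square gives $Q(\beta)=\frac14\norm{m}^2-\norm{v(\beta)-\frac12m}^2$. Thus $Q(\beta)\ge0$ says that $v(\beta)$ lies in the closed ball $B$ with diameter $[0,m]$. We write $v_i:=v(\beta_i)$.

\begin{lemma}[Scalar recursion]\label{lem:rec}
Every $\beta_1\in(0,1]$ arises from some initial condition. Given $\beta_i>0$, the run exits at the next step if and only if $m^Tv_i\le0$. Otherwise,
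\begin{equation}\label{eq:rec}
\beta_{i+1}=\min\Big\{1,\ \beta_i\frac{m^Tv_i}{\norm{v_i}^2}\Big\}
=\min\Big\{1,\ \beta_i+\frac{\beta_iQ(\beta_i)}{\norm{v_i}^2}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
For the first claim, take $\bar y_0=\hat y-m/\beta_1$. For the others, put $p=\hat y-\bar y_i=v_i/\beta_i$ in~\eqref{eq:br}.
\end{proof}

\begin{theorem}[Attainable equilibria]\label{thm:limit}
A number $\beta^*\in(0,1]$ is the limit of a convergent run if and only if
\[
Q(\beta^*)=0\ \text{ and }\ v(\beta^*)\ne0,\qquad\text{or}\qquad \beta^*=1\ \text{ and }\ Q(1)>0 .
\]
In particular, IBR converges weakly if and only if such a $\beta^*$ exists.
\end{theorem}
\begin{proof}
In both cases $m^Tv(\beta^*)\ge\norm{v(\beta^*)}^2>0$, and the run with $\beta_1=\beta^*$ is constant by~\eqref{eq:rec}.

Conversely, let a run converge to $\beta^*$. If $v(\beta^*)\neq0$, passing to the limit in~\eqref{eq:rec} gives the stated condition. If $v(\beta^*)=0$, then $v_i=(\beta_i-\beta^*)b$, so the positive ratio $m^Tv_i/\norm{v_i}^2$ is a constant divided by $|\beta_i-\beta^*|$ and tends to infinity. For large $i$ we then have $\beta_i=1=\beta^*$ and $v_i=0$, so the run exits, a contradiction.
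\end{proof}

Each such limit gives a pair of mutual best responses, namely the Nash equilibrium $(\alpha^*,\bar y^*)=(1-\beta^*,\ \zeta-u/\beta^*)$.

\section{Convergence Analysis}\label{sec:conv}

Assumption~4.1 of~\cite{BSL} requires $\norm{\zeta-\mu}\le\frac{\epsilon}{1+\epsilon}\norm{\hat y-\mu}$ for some $\epsilon\in[0,1]$. This is equivalent to the following.

\begin{assumption}[Mismatch]\label{as}
The means satisfy $\norm{\zeta-\mu}\le\frac12\norm{\hat y-\mu}$.
\end{assumption}

Since $\zeta-\mu=m-b$, squaring gives $2m^Tb\ge\frac34\norm{m}^2+\norm{b}^2\ge\sqrt3\,\norm{m}\norm{b}$, and also $b\neq0$. We need only the consequence
\begin{equation}\label{eq:angle}
2\,m^Tb>\norm{m}\norm{b},
\end{equation}
which says that $m$ and $b$ make an angle of less than $60^\circ$.

The statements of~\cite{BSL} use the following notation. The point $\hat\mu$ is the orthogonal projection of $\mu$ onto a plane through $\hat y,\zeta,y_A$ (for $k=1$, take $\hat\mu=\mu$). The set $\Psi$ is the closed half of that plane that contains $\hat\mu$ and is bounded by the line through $\hat y$ and $y_A$. The vector $\Proj(x,z)$ is the projection of $x$ onto the span of $z$. We put $\hat m:=\hat y-\hat\mu$ and note that $\hat m^Tx=m^Tx$ for every $x$ in the span of $u$ and $b$.

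\subsection{Weak Convergence}

Theorem~4.4 of~\cite{BSL} makes three assertions.
\begin{itemize}
\item[(W1)] If a run converges to $\alpha^*=0$, then $(y_A-\hat\mu)^T(\hat y-y_A)\ge0$.
\item[(W2)] Under Assumption~\ref{as}, weak convergence implies $\hat m^T(y_A-\hat y)<0$.
\item[(W3)] If a run of mixed weights converges to $\alpha^*\in(0,1)$, then
\begin{equation}\label{eq:W3}
\norm{y_A-\zeta}\le\begin{cases}\norm{\Proj(\hat m,\hat y-y_A)},&\zeta\in\Psi,\\ \norm{\hat m},&\zeta\notin\Psi.\end{cases}
\end{equation}
\end{itemize}

\begin{theorem}[Weak convergence]\label{thm:weak}
The following hold.
\begin{enumerate}
\item Assertion \textup{(W1)} is true.
\item Assertion \textup{(W2)} is true, even with Assumption~\ref{as} weakened to $m^Tb\ge0$.
\item Suppose that $m^Tb\ge\norm{b}^2$. If a run converges to $\alpha^*\in(0,1)$ and is not eventually constant, then~\eqref{eq:W3} holds.
\end{enumerate}
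\end{theorem}
\begin{proof}
Let $w:=v(1)=\hat y-y_A$.

(i) By Theorem~\ref{thm:limit}, $0\le Q(1)=(\hat m-w)^Tw=(y_A-\hat\mu)^T(\hat y-y_A)$.

(ii) A run that does not exit has $m^Tv_1>0$, so $\hat m^Tw=m^Tv_1+(1-\beta_1)m^Tb>0$.

(iii) Let $v=v(\beta^*)$. By Theorem~\ref{thm:limit}, $0<\norm{v}^2=\hat m^Tv$, so $\norm{v}\le\norm{\hat m}$. If $Q'(\beta^*)>0$, then by~\eqref{eq:rec} the distance $|\beta_i-\beta^*|$ is eventually nondecreasing, hence eventually zero, which is excluded. So $Q'(\beta^*)=m^Tb-2v^Tb\le0$. Thus $2v^Tb\ge\beta^*\norm{b}^2$, and
\[
\norm{y_A-\zeta}=\norm{v-\beta^*b}\le\norm{v}\le\norm{\hat m}.
\]
By (ii), $w\ne0$. Let $\perp$ denote the component orthogonal to $w$. If $\zeta\in\Psi$, then $\hat m_\perp^Tb_\perp\ge0$. Since $v=w-\alpha^*b$,
\[
\norm{v}^2=\hat m^Tv=\Proj(\hat m,w)^Tv-\alpha^*\hat m_\perp^Tb_\perp\le\norm{\Proj(\hat m,w)}\norm{v}.
\]
Hence $\norm{y_A-\zeta}\le\norm{v}\le\norm{\Proj(\hat m,w)}$.
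\end{proof}

The hypothesis $m^Tb\ge\norm{b}^2$ holds for equal means. It also holds for the values $\mu=0$, $\zeta=(0.3,-0.2)$, $\hat y=(0.8,0)$ simulated in~\cite{BSL}. The next example shows that both hypotheses in (iii) are needed.

\begin{example}[Failure of (W3)]\label{ex:weak}
Both instances are planar, so $\hat\mu=\mu$, and both satisfy Assumption~\ref{as}.

(a) Let $\zeta=(0,0)$, $\mu=(8,1)$, $\hat y=(25,0)$ and $y_A=(15,9)$. Then $Q(\beta)=(25\beta-23)(24-25\beta)$. At the fixed point $\beta^*=24/25$ we have $v(\beta^*)=(9,-9)$, and the map~\eqref{eq:rec} has derivative $1+\beta^*Q'(\beta^*)/\norm{v(\beta^*)}^2=23/27$. Every run starting near $\beta^*$, but not at it, therefore converges to $\alpha^*=1/25$ without becoming constant. Yet $\norm{y_A-\zeta}^2=306>290=\norm{\hat m}^2$, which violates both bounds in~\eqref{eq:W3}.

(b) Let $\zeta=\mu=(0,0)$, $\hat y=(5,0)$ and $y_A=(3,2)$. Then $Q(\beta)=(5\beta-4)(7-5\beta)$ and $v(4/5)\ne0$, so there is a constant run with $\alpha_i=1/5$. Here $\zeta\in\Psi$, but $\norm{y_A-\zeta}^2=13>25/2=\norm{\Proj(\hat m,\hat y-y_A)}^2$.
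\end{example}

\subsection{Strong Convergence}

Theorem~4.6 of~\cite{BSL} concerns the conditions
\begin{gather}
(y_A-\zeta)^T\hat m\le0,\label{eq:C1}\\
\norm{y_A-\zeta}\le\min\big\{\norm{\Proj(\hat m,y_A-\zeta)},\ \norm{\Proj(\hat m,y_A-\hat y)}\big\}.\label{eq:C2}
\end{gather}
It asserts that \eqref{eq:C1} is necessary for strong convergence, and that \eqref{eq:C1} and~\eqref{eq:C2} together are sufficient. We work instead with the condition
\begin{equation}\label{eq:P}
Q\ge0\ \text{ on some interval }(0,\eta),\ \eta>0 .
\end{equation}
For $b\ne0$, it means that $q_0>0$ or $q_0=0<q_1$. With $c:=\zeta-m/2$, we have $q_0=\frac14\norm{m}^2-\norm{y_A-c}^2$ and $q_1=2(y_A-c)^Tb$. So~\eqref{eq:P} then places $y_A$ in the open ball with center $c$ and radius $\norm{m}/2$, or on the open half of its boundary facing in the direction $b$.

\begin{theorem}[Strong convergence]\label{thm:strong}
The following hold.
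\begin{enumerate}
\item Strong convergence implies~\eqref{eq:P}, and \eqref{eq:P} implies~\eqref{eq:C1}.
\item Under~\eqref{eq:angle}, and in particular under Assumption~\ref{as}, condition~\eqref{eq:P} implies strong convergence.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) If~\eqref{eq:P} fails, the polynomial $Q$ is negative on some interval $(0,\eta]$ with $\eta\le1$. A run that starts there exits or decreases, and by Theorem~\ref{thm:limit} it has no limit in $(0,\eta]$. If~\eqref{eq:P} holds, then $q_0\ge0$, so $m^Tu\ge0$, which is~\eqref{eq:C1}.

(ii) Since $m^Tu\ge0$ and $m^Tb>0$, we have $m^Tv(\beta)>0$ on $(0,1]$, so no non-trivial run exits. If $Q(1)\ge0$, then $Q\ge0$ on $[0,1]$ by concavity. Every such run is then nondecreasing, and converges.

If $Q(1)<0$, then $Q$ has a root $\beta_+\in(0,1)$. Comparing constant and leading coefficients gives
\[
Q(\beta)=(1-\beta/\beta_+)\big(q_0+\beta_+\norm{b}^2\beta\big).
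\]
By~\eqref{eq:rec}, $1/\beta_{i+1}$ is the larger of $1$ and $1/\beta_i-Q(\beta_i)/(\beta_i\,m^Tv_i)$. The error $e_i:=1/\beta_i-1/\beta_+$ therefore obeys
\begin{equation}\label{eq:err}
e_{i+1}=\max\big\{e_{\min},\ (1-\theta(\beta_i))\,e_i\big\},\qquad
\theta(\beta):=\frac{q_0+\beta\,\beta_+\norm{b}^2}{m^Tu+\beta\,m^Tb},
\end{equation}
where $e_{\min}:=1-1/\beta_+<0$.

We compare the numerator and denominator of $\theta$ term by term. First, $0\le q_0\le m^Tu$. Second, $v(0)$ and $v(\beta_+)$ both lie in the ball $B$, so their distance $\beta_+\norm{b}$ is at most $\norm{m}$. By~\eqref{eq:angle}, this gives $0<\beta_+\norm{b}^2<2m^Tb$. Hence $0<\theta<2$ on $(0,1]$, and
\[
|e_{i+1}|\le|1-\theta(\beta_i)|\,|e_i|\le|e_i| .
\]
The $\beta_i$ thus stay in a compact subset of $(0,1]$, on which $|1-\theta|$ has a maximum less than one. So $e_i\to0$ geometrically, and $\beta_i\to\beta_+$.
\end{proof}

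\begin{corollary}[Sufficient condition]\label{cor:suff}
Suppose that Assumption~\ref{as} and conditions~\eqref{eq:C1} and~\eqref{eq:C2} hold. Then IBR converges strongly, unless $q_0=0$ and $q_1\le0$, in which case no run converges. The exception cannot occur if~\eqref{eq:C2} is strict. All of this remains true if the second term of the minimum in~\eqref{eq:C2} is deleted.
\end{corollary}
\begin{proof}
If $u=0$, then $q_0=0<m^Tb=q_1$. If $u\ne0$, then~\eqref{eq:C1} and the first term of~\eqref{eq:C2} give $\norm{u}\le m^Tu/\norm{u}$. That is, $q_0\ge0$, strictly so if~\eqref{eq:C2} is strict. Outside the exceptional case, \eqref{eq:P} holds and Theorem~\ref{thm:strong} applies. In the exceptional case, $Q<0$ on $(0,1]$ and Theorem~\ref{thm:limit} applies.
\end{proof}

The printed sufficiency claim has neither the exception nor a mismatch hypothesis. Both are needed.

\begin{example}[Failure of the printed sufficient condition]\label{ex:strong}
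In each instance, $\hat\mu=\mu=0$.

(a) Let $\zeta=(0,0)$, $\hat y=(2,0)$ and $y_A=(-1,1)$. Assumption~\ref{as} and~\eqref{eq:C1} hold, and~\eqref{eq:C2} reads $\sqrt2\le\min\{\sqrt2,\,6/\sqrt{10}\}$. But $Q(\beta)=-4\beta^2$, so no run converges.

(b) Let $\zeta=(5,4)$, $\hat y=(5,0)$ and $y_A=(4,3)$. Both conditions hold strictly: \eqref{eq:C1} reads $-5<0$, and~\eqref{eq:C2} reads $\sqrt2<\min\{5/\sqrt2,\,5/\sqrt{10}\}$. From $\bar y_0=\mu$, the weights are $\alpha_i=0,\frac12,0,\frac12,\dots$, and $\bar y_i$ alternates between $(4,3)$ and $(3,2)$. This run is bounded but does not converge.

(c) Let $k=1$, $\zeta=2$, $\hat y=1$ and $y_A=3/2$. Both conditions again hold strictly, but the run from $\bar y_0=\mu$ has $\alpha_1=0$ and exits with $\alpha_2=1$. So the claim fails even if ``converges'' is weakened to ``never exits''.
\end{example}

\section{The General Case: Arbitrary Mismatch}\label{sec:general}

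Parts (b) and (c) of Example~\ref{ex:strong} show two effects of a large mismatch: a cycle of period two, and an exit. We now prove that there are no further obstructions. Whenever~\eqref{eq:P} holds and $Q(1)<0$, the polynomial $Q$ has a unique root $\beta_+\in(0,1)$, and we define $\theta$ as in~\eqref{eq:err}.

\begin{theorem}[Strong convergence for arbitrary mismatch]\label{thm:general}
IBR converges strongly if and only if
\begin{enumerate}
\item condition~\eqref{eq:P} holds,
\item $m^T(\hat y-y_A)>0$, and
\item either $Q(1)\ge0$, or $Q(1)<0$ and $\theta(\beta_+)\le2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition (i) is necessary by Theorem~\ref{thm:strong}. Condition (ii) is necessary because otherwise the run with $\beta_1=1$ exits. Assume both. Then $m^Tv(0)\ge0$ and $m^Tv(1)>0$, so $m^Tv(\beta)>0$ on $(0,1]$ and no non-trivial run exits. If $Q(1)\ge0$, all these runs are nondecreasing as before, and converge.

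Let $Q(1)<0$. The derivation of~\eqref{eq:err} still applies, and $\theta>0$ on $(0,1]$. Substituting $1/\beta=e+1/\beta_+$ turns~\eqref{eq:err} into $e_{i+1}=F(e_i)$, where
\[
F(e)=\max\Big\{e_{\min},\ \frac{\lambda+se}{1+te}\,e\Big\},\qquad e\ge e_{\min}.
\]
Here $\lambda=1-\theta(\beta_+)$, $s=\norm{u}^2/D\ge0$ and $t=m^Tu/D\ge0$, with $D=m^Tv(\beta_+)/\beta_+>0$. The denominator $1+te=m^Tv(\beta)/(\beta D)$ is positive. Since $\theta>0$, we have $F(e)<e$ for $e>0$ and $F(e)>e$ for $e<0$, while $F(0)=0$.

Suppose that $\lambda<-1$. Near zero, $F(F(e))=\lambda^2e+o(e)$, so $F(F(e))<e$ for small negative $e$. Also $F(F(e_{\min}))\ge e_{\min}$. By continuity, $F(F(e))=e$ for some $e\in[e_{\min},0)$. As $F(e)>e$, this gives a run of period two, and strong convergence fails.

Suppose that $\lambda\ge-1$. If the error of a run never steps from a positive to a negative value, it is eventually monotone and bounded, and the run converges. Otherwise, let $e_i=x>0$ and $e_{i+1}=-z<0$. Then $\lambda+sx<0$. Also $s>0$, because $u=0$ would give $\beta_+=m^Tb/\norm{b}^2$ and $\lambda=0$. Now
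\[
z\le x\,\frac{1-sx}{1+tx},\qquad\text{so that}\qquad z\le x\quad\text{and}\quad 1-tz\ge\frac1{1+tx}.
\]
Therefore
\[
0<e_{i+2}=z\,\frac{sz-\lambda}{1-tz}\le x\,\frac{1-sx}{1+tx}\,(1+sx)(1+tx)=x(1-s^2x^2).
\]
In particular, $\lambda+se_{i+2}<0$, so $e_{i+3}<0$ and the estimate repeats. The terms $e_{i+2j}$ decrease to a limit $\ell\ge0$ with $\ell\le\ell(1-s^2\ell^2)$, so $\ell=0$. Since $|e_{i+2j+1}|\le e_{i+2j}$, the run converges.
\end{proof}

In Example~\ref{ex:strong}(b), $\beta_+=3/4$ and $\theta(\beta_+)=12/5$, so it is condition (iii) that fails. In Example~\ref{ex:strong}(c), it is condition (ii).

\section{Conclusion and Future Directions}\label{sec:conclusion}

The roots of one quadratic polynomial and its value at one determine the limits of IBR in the trusted computation game. Under the mismatch assumption of~\cite{BSL}, its sign just to the right of zero decides strong convergence, and the proof is a one-step contraction estimate. These facts give the valid parts of the original convergence theorems and exact replacements for the two invalid parts. For arbitrary mismatch, two further inequalities complete the criterion.

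We have not described the set of initial conditions that lead to convergence when IBR converges weakly but not strongly. It would also be useful to know whether damping the sensor's update removes the cycles caused by a large mismatch.

\end{document}
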